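\documentclass[reqno]{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\Zp}{\mathbb{Z}_{p}}

\begin{document}
\title[Which ultrametric DBNs are universal?]{Which Ultrametric Deep Belief Networks Are Universal Approximators?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A $p$-adic statistical field theory with kernel $w$ gives, by discretization, a sequence of deep belief networks (DBNs). The known universal approximation theorem for these networks chooses new weights for each target, and so it changes the field theory. In this work we fix the kernel, train only the biases, and ask which theories have universal discretizations. We answer this question for all bounded radial kernels. Universality holds if and only if $w(1)\neq0$, the kernel takes both signs in every neighborhood of the origin, and the inverse temperature at level $l$ is not $O(p^{l})$. In this case every strictly positive distribution is represented exactly. In every other case the worst-case Kullback-Leibler error grows linearly with the number of observed bits. Thus frustration on finitely many scales is never enough. Boundedness cannot be dropped: a Riesz kernel minus a large constant changes sign only once, and it is universal.
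\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

In recent years, hierarchical neural networks have been studied as discretizations of $p$-adic statistical field theories (SFTs), see, e.g., \cite{Z1}, \cite{Z2}, \cite{ZHZ}, and the references therein. This program was started by Z\'{u}\~{n}iga-Galindo in \cite{Z1}. He proposed that a deep belief network (DBN) should be regarded as an ultrametric spin glass, and that universal approximation is the test which a useful network must pass. This article determines which ultrametric spin glasses pass that test.

Fix a prime $p$. A $p$-adic integer is a series $x=x_{0}+x_{1}p+\cdots$ with digits in $\{0,\ldots,p-1\}$. These series form the ring $\Zp$, which is the boundary of an infinite rooted tree. A $p$-adic continuous DBN has two binary fields $\boldsymbol{v},\boldsymbol{h}$ on $\Zp$, with energy
\begin{equation}
E(\boldsymbol{v},\boldsymbol{h})=-\iint\limits_{\Zp\times\Zp}\boldsymbol{v}(x)w(x-y)\boldsymbol{h}(y)\,dxdy-\int\limits_{\Zp}a\boldsymbol{v}\,dx-\int\limits_{\Zp}b\boldsymbol{h}\,dx.\label{E}
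\end{equation}
Cutting the tree at level $l$ gives a restricted Boltzmann machine (RBM) with $p^{l}$ visible and $p^{l}$ hidden units. The kernel $w$ specifies the interaction, while the biases $a,b$ enter in the same way as the external currents of the theory. If $w$ is radial, as in \cite[Remark 1]{Z1}, the couplings depend only on the ultrametric distance. They form a Parisi-type matrix, as in the hierarchical models of statistical physics, see, e.g., \cite{Dyson}, \cite{PS}.

The universal approximation theorem in \cite{Z1} follows the method of Le Roux and Bengio \cite{LB}. Each new level receives new weights, which depend on the target and are not radial. So the approximating networks do not come from one field theory, and their couplings are not ultrametric. This suggests the following question: \textit{for which radial kernels can one fixed theory produce every probability distribution, when only its currents are tuned?} A sample consists of the values of the visible field at the points $0,1,\ldots,p^{n}-1$, and all the other units are summed out.

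Let $w_{r}$ be the value of $w$ on the sphere $|x|_{p}=p^{-r}$, and let $\beta_{l}$ be the inverse temperature used at level $l$. We show that a bounded radial kernel is universal if and only if the following three conditions hold:
\begin{itemize}
\item[(C1)] $w_{0}\neq0$;
\item[(C2)] $w_{r}>0$ for infinitely many $r$, and $w_{r}<0$ for infinitely many $r$;
\item[(C3)] $\sup_{l}\beta_{l}p^{-l}=\infty$.
\end{itemize}
If they hold, every strictly positive distribution on $p^{n}$ bits is obtained exactly, with finite biases. If one of them fails, the worst-case Kullback-Leibler (KL) error has order $p^{n}$, which is the order of the error made by always answering with the uniform distribution. See Theorems \ref{T1} and \ref{T3}, which are the main results. For instance, if (C3) holds, the continuous kernel with $w_{r}=(-p)^{-r}$ is universal, and adding any nonzero constant to it destroys this property. Theorem \ref{T2} shows that a singularity at the origin can take the place of (C2).

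Condition (C2) has a simple meaning. By ultrametricity, the units in a ball act on the exterior only through two `charges', the numbers of active visible and hidden units. If the kernel takes both signs inside the ball, one can build there a rigid system with many states in which large opposite charges nearly cancel. What remains of the charges can be prescribed freely, and this allows us to connect such systems to each other. If the kernel has one sign near the origin, then small balls are ferromagnets, although the whole system may be strongly frustrated. We show that such a system cannot store a finely alternating pattern together with its complement, at any depth or temperature.

The article is organized as follows. Section \ref{S2} fixes the notation, and Section \ref{S3} defines the networks. In Section \ref{S4} we prove the positive results. In Section \ref{S5} we prove the lower bound and complete the classification. Section \ref{S6} compares the results with earlier work and lists some open problems.

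\section{\label{S2}Basic facts on the $p$-adic unit ball}

A detailed account of $p$-adic analysis can be found in \cite{VVZ}. We denote by $dx$ the Haar probability measure of $\Zp$. A \textit{ball of level} $r\geq0$ is a coset $x+p^{r}\Zp$. It has measure $p^{-r}$, and it is the union of $p$ balls of level $r+1$, which we call \textit{siblings}. We identify $G_{l}=\Zp/p^{l}\Zp$ with $\{0,\ldots,p^{l}-1\}\subset\Zp$. Thus $G_{n}\subset G_{l}$ for $n\leq l$, and $G_{n}$ has one point in each ball of level $n$.

A \textit{radial kernel} is an integrable function $w:\Zp\smallsetminus\{0\}\rightarrow\mathbb{R}$ which takes a constant value $w_{r}$ on each sphere $|x|_{p}=p^{-r}$. Its averages satisfy
\begin{equation}
\overline{w}_{r}:=p^{r}\int_{p^{r}\Zp}w\,dx=(1-p^{-1})w_{r}+p^{-1}\overline{w}_{r+1}.\label{avg}
\end{equation}
We often use the following consequence of the ultrametric inequality: if $D$, $D^{\prime}$ are disjoint balls, then $w(x-y)$ takes a constant value $w_{D,D^{\prime}}$ for $x\in D$, $y\in D^{\prime}$.

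\section{\label{S3}Radial field theories and their discretizations}

Let $w$ be a radial kernel. Restricting (\ref{E}) to functions which are constant on the balls of level $l$ gives
\[
E_{l}(\boldsymbol{v},\boldsymbol{h})=-p^{-2l}\sum_{x,y\in G_{l}}w_{x,y}^{l}v_{x}h_{y}-p^{-l}\sum_{x\in G_{l}}a_{x}v_{x}-p^{-l}\sum_{y\in G_{l}}b_{y}h_{y},
\]
where $v_{x},h_{y}\in\{0,1\}$, $w_{x,y}^{l}=w(x-y)$ for $x\neq y$, and $w_{x,x}^{l}=\overline{w}_{l}$. For $\beta>0$ and $1\leq n\leq l$, we denote by $\boldsymbol{P}_{l,n}(\cdot\,;\beta,a,b)$ the law of $[v_{i}]_{i\in G_{n}}$ under the probability distribution proportional to $\exp(-\beta E_{l})$.

Fix a sequence $\boldsymbol{\beta}=(\beta_{l})_{l\geq1}$ of positive numbers. For example, with $\beta_{l}=p^{2l}$ the coupling between two distinct sites stays the same when a level is added. The \textit{approximation error} is
\[
\mathcal{E}_{n}=\sup_{\boldsymbol{Q}}\ \inf_{l\geq n,\,a,\,b}KL\left(\boldsymbol{Q}\mid\boldsymbol{P}_{l,n}(\cdot\,;\beta_{l},a,b)\right),
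\]
where $\boldsymbol{Q}$ runs over the probability distributions on $\{0,1\}^{G_{n}}$. Taking $a=0$ and $b\rightarrow-\infty$ shows that $\mathcal{E}_{n}\leq p^{n}\ln2$.

We call $(w,\boldsymbol{\beta})$ \textit{universal} if $\mathcal{E}_{n}=0$ for every $n$. We call it \textit{exactly universal} if, for every $n$, each strictly positive $\boldsymbol{Q}$ equals $\boldsymbol{P}_{l,n}(\cdot\,;\beta_{l},a,b)$ for some $l,a,b$. The second property implies the first, since any target can be mixed with a small multiple of the uniform distribution.

\begin{remark}
In \cite{Z1} the additional visible units are copies of the observed ones. With that convention, radial kernels cannot be universal even if $w$ is trained. Indeed, the input of the hidden unit $y$ then depends on $\boldsymbol{v}$ only through the numbers $\#\{i\in G_{n};\,v_{i}=1,\ i\equiv y\bmod p^{r}\}$, $0\leq r\leq n$. So the logarithm of the marginal lies in a fixed vector space of dimension at most $p^{n}\prod_{r=0}^{n}(p^{r}+1)$, which is less than $2^{p^{n}}$ for large $n$. The same holds if the additional units are set to zero. This is why we sum them out.
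\end{remark}

\section{\label{S4}Oscillating kernels are universal approximators}

In this section $n\geq1$ is fixed, and $K=2^{p^{n}}$.

\subsection{From ground states to exact representation}

A \textit{block model} is a finite set of blocks, each of them visible or hidden. A block $c$ has a location $z_{c}\in\Zp$, a mass $\mu_{c}>0$, and a variable $\sigma_{c}\in\{0,1\}$. Several blocks may share a location, provided that they have the same type. The model comes with a function
\begin{equation}
F(\sigma)=\sum_{c\text{ visible}}\ \sum_{c^{\prime}\text{ hidden}}\mu_{c}\mu_{c^{\prime}}w(z_{c}-z_{c^{\prime}})\sigma_{c}\sigma_{c^{\prime}}+A(\sigma),\label{F}
\end{equation}
where $A$ is an affine function of our choice. We call the model a \textit{code} if:
\begin{itemize}
\item[(a)] $F\leq0$; the zeros of $F$ are called the \textit{ground states};
\item[(b)] the ground states are affinely independent, and any two of them differ in at least two coordinates;
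\item[(c)] for each $i\in G_{n}$ there is a visible block $c(i)$ located at $i$, such that $\sigma\mapsto[\sigma_{c(i)}]_{i\in G_{n}}$ is a bijection from the ground states onto $\{0,1\}^{G_{n}}$.
\end{itemize}

\begin{lemma}
\label{L1}Assume (C3) and that a code exists. Then each strictly positive $\boldsymbol{Q}$ on $\{0,1\}^{G_{n}}$ equals $\boldsymbol{P}_{l,n}(\cdot\,;\beta_{l},a,b)$ for some $l,a,b$.
\end{lemma}

\begin{proof}
Let $\sigma^{u}$ be the ground state corresponding to $u\in\{0,1\}^{G_{n}}$. Choose affine functions $\lambda_{u}$ with $\lambda_{u}(\sigma^{u^{\prime}})=\delta_{u,u^{\prime}}$. If a small change of the masses turns $F$ into $F^{\prime}$, then $F^{\prime}-\sum_{u}F^{\prime}(\sigma^{u})\lambda_{u}$ defines a code with the same ground states. So we may assume that the masses are rational.

Take $r\geq n$ such that distinct locations lie in distinct balls of level $r$. After multiplying the masses by a common factor, and $F$ by its square, the masses are integer multiples of some $p^{-l_{1}}$ and their sum is at most $p^{-r}$. Choose disjoint sets $S_{c}\subset z_{c}+p^{r}\Zp$, each a union of balls of level $l_{1}$, such that $S_{c}$ has measure $\mu_{c}$ and $i\in S_{c(i)}$.

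Formula (\ref{F}) extends $F$ to the solid cube, and $F$ is affine in each variable. Hence $F(x)$ is the mean of $F(\sigma)$ under the product measure with means $x_{c}$. By (a) and (b), $F<0$ on the solid cube except at the points $\sigma^{u}$, and $(2u_{i}-1)\partial_{c(i)}F(\sigma^{u})>0$. For a probability vector $\theta=[\theta_{u}]$ we set
\[
F_{\theta}=F+\tau\sum_{u}\theta_{u}\lambda_{u}.
\]
We choose small disjoint open neighborhoods $O_{u}$ of the $\sigma^{u}$ in the cube, and then small $g,\tau>0$, so that for every $\theta$ we have $F_{\theta}\leq0$ outside $\bigcup_{u}O_{u}$, and
\[
(2u_{i}-1)\partial_{c(i)}F_{\theta}\geq g\ \ (i\in G_{n}),\qquad\lambda_{u^{\prime}}\leq\frac{1}{2K}\ \ (u^{\prime}\neq u)\qquad\text{on }O_{u}.
\]

Let $l\geq l_{1}$. We attach to $c$ the $\mu_{c}p^{l}$ units of the same type whose indices lie in $S_{c}$. Their bias is the coefficient of $\sigma_{c}$ in the affine part of $F_{\theta}$, divided by $\mu_{c}$. For the moment, all other units have bias $-\infty$, so they are equal to $0$. If $x_{c}$ is the fraction of active units of $c$, then $-E_{l}=F_{\theta}(x)$ up to a constant. Let $\boldsymbol{P}_{\theta}$ be the resulting law of $[v_{i}]_{i\in G_{n}}$.

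Suppose that $\theta_{u}=0$. Then $F_{\theta}\leq\tau/(2K)$ outside $\bigcup_{u^{\prime}\neq u}O_{u^{\prime}}$, while $F_{\theta}\geq\tau/K$ at some ground state. So $x$ lies outside this union with probability at most $4^{p^{l}}e^{-\beta_{l}\tau/(2K)}$. On the other hand, if $x\in O_{u^{\prime}}$ and $v_{i}\neq u_{i}^{\prime}$, then flipping $v_{i}$ increases $F_{\theta}$ by at least $gp^{-l}$. For each $i$ this flip is injective. Therefore
\[
\boldsymbol{P}_{\theta}(u)\leq4^{p^{l}}e^{-\beta_{l}\tau/(2K)}+p^{n}e^{-g\beta_{l}p^{-l}}.
\]
By (C3), we can fix $l$ for which the right side is less than $\min\boldsymbol{Q}$. We now replace the biases $-\infty$ by a sufficiently negative number. The marginals converge uniformly in $\theta$ as this number tends to $-\infty$, so we still have
\begin{equation}
\theta_{u}=0\ \Longrightarrow\ \boldsymbol{P}_{\theta}(u)<\boldsymbol{Q}(u).\label{bdry}
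\end{equation}

Put $\Delta_{u}=\max\{\boldsymbol{Q}(u)-\boldsymbol{P}_{\theta}(u),0\}$ and $\Delta=\sum_{u}\Delta_{u}$. By Brouwer's theorem, the map $\theta\mapsto[(\theta_{u}+\Delta_{u})/(1+\Delta)]$ has a fixed point, where $\Delta_{u}=\theta_{u}\Delta$ for all $u$. If $\Delta>0$, some $u$ satisfies $\boldsymbol{P}_{\theta}(u)>\boldsymbol{Q}(u)$. Then $\theta_{u}=0$, contrary to (\ref{bdry}). Thus $\Delta=0$ and $\boldsymbol{P}_{\theta}=\boldsymbol{Q}$.
\end{proof}

\subsection{The construction of registers}

A \textit{string} $e$ consists of $K-1$ blocks $(e,1),\ldots,(e,K-1)$ of the same type, at the same location $z_{e}$, together with a sign $\varepsilon_{e}=\pm1$. We set $y_{e,j}=\sigma_{e,j}$ if $\varepsilon_{e}=1$, and $y_{e,j}=1-\sigma_{e,j}$ if $\varepsilon_{e}=-1$. The \textit{charge} of the string is
\[
q_{e}=\varepsilon_{e}\sum_{j}\mu_{e,j}y_{e,j}.
\]
It differs from $\sum_{j}\mu_{e,j}\sigma_{e,j}$ by a constant. So, up to an affine function, a visible string $e$ and a hidden string $e^{\prime}$ contribute $w(z_{e}-z_{e^{\prime}})q_{e}q_{e^{\prime}}$ to (\ref{F}).

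A \textit{register} is a finite set of strings, containing both types, such that $\varepsilon_{e}\varepsilon_{e^{\prime}}w(z_{e}-z_{e^{\prime}})>0$ whenever $e$ is visible and $e^{\prime}$ is hidden. It is in \textit{state} $k\in\{0,\ldots,K-1\}$ if, for all its strings, $y_{e,j}=1$ exactly when $j\leq k$. In any other configuration it is \textit{broken}.

\begin{lemma}
\label{L2}(i) Up to an affine function, the interaction inside a register equals a function which vanishes on the $K$ states, and which is at most
\[
-\tfrac{1}{2}\min\mu_{e,j}\mu_{e^{\prime},j^{\prime}}|w(z_{e}-z_{e^{\prime}})|
\]
when the register is broken. The minimum is taken over its pairs of a visible and a hidden block.

\noindent(ii) Any function $\chi$ of the state is the restriction of an affine function whose coefficients are $O(\max|\chi|)$, with a constant depending only on $K$.
\end{lemma}

\begin{proof}
(i) Up to an affine function, the interaction is a sum of terms $Jyy^{\prime}$, where $y=y_{e,j}$, $y^{\prime}=y_{e^{\prime},j^{\prime}}$ and $J=\mu_{e,j}\mu_{e^{\prime},j^{\prime}}|w(z_{e}-z_{e^{\prime}})|$. Replace such a term by $-J(1-y)y^{\prime}$ if $j<j^{\prime}$, by $-Jy(1-y^{\prime})$ if $j>j^{\prime}$, and by the mean of these two expressions if $j=j^{\prime}$. The change is affine, and each new term is either $0$ or at most $-J/2$. The terms with $j=j^{\prime}$ all vanish if and only if $y_{e,j}$ does not depend on $e$. In that case, the others vanish if and only if $y_{e,j}$ is nonincreasing in $j$.

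(ii) Take $\chi(0)+\sum_{j}(\chi(j)-\chi(j-1))y_{e,j}$, for any string $e$.
\end{proof}

We enumerate $\{0,1\}^{G_{n}}$ as $u^{0},\ldots,u^{K-1}$. For each $i\in G_{n}$ we fix a permutation $\pi_{i}$ of $\{0,\ldots,K-1\}$ such that $u_{i}^{\pi_{i}(k)}=1$ if and only if $k\geq K/2$.

In the next two proofs there is a register for each $i\in G_{n}$, containing a visible string of sign $+1$ located at $i$. We let $c(i)$ be block number $K/2$ of this string. When register $i$ is in state $k_{i}$, we call $\zeta_{i}=\pi_{i}(k_{i})$ its \textit{label}. If all the labels equal $\zeta$, then $[\sigma_{c(i)}]_{i}=u^{\zeta}$. Moreover, the states of one register are affinely independent, and any two differ in at least two coordinates. So we have a code as soon as $F\leq0$, with equality exactly when no register is broken and all the labels agree.

\subsection{Two classes of universal kernels}

\begin{theorem}
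\label{T1}Let $w$ be a radial kernel, bounded or not. If (C1), (C2) and (C3) hold, then $(w,\boldsymbol{\beta})$ is exactly universal.
\end{theorem}

\begin{proof}
By Lemma \ref{L1} it suffices to construct a code. By (C2) there are $n\leq r<r^{\prime}$ with $w_{r}<0<w_{r^{\prime}}$. Register $i$ has four strings, with the following locations:
\[
\begin{array}{c|cc}
& \text{sign }+1 & \text{sign }-1\\\hline
\text{visible} & i & i+p^{r}\\
\text{hidden} & i+p^{r^{\prime}} & i+p^{r}+p^{r^{\prime}}.
\end{array}
\]
A visible and a hidden string are coupled by $w_{r^{\prime}}$ if their signs agree, and by $w_{r}$ otherwise. So this is a register, and it lies in $i+p^{n}\Zp$.

Let $\varphi_{i},\psi_{i}$ be functions on $\{0,\ldots,K-1\}$, to be chosen independently of a large number $L$. Put $L_{i}=L^{i+1}$. The blocks of the two negative strings have mass $L_{i}$. Block $j$ of the positive visible string has mass $L_{i}+\varphi_{i}(j)-\varphi_{i}(j-1)$, and block $j$ of the positive hidden string has mass $L_{i}+\psi_{i}(j)-\psi_{i}(j-1)$.

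Let $V_{i}$ be the total visible charge of the register plus $\varphi_{i}(0)$, and let $H_{i}$ be its total hidden charge plus $\psi_{i}(0)$. In state $k$ the terms containing $L_{i}$ cancel, and $V_{i}=\varphi_{i}(k)$, $H_{i}=\psi_{i}(k)$. By ultrametricity, the interaction between different registers is, up to an affine function,
\[
I=\sum_{i\neq i^{\prime}}w(i-i^{\prime})V_{i}H_{i^{\prime}}.
\]

We take $\psi_{0}=\pi_{0}$, $\psi_{1}=\epsilon\pi_{1}$ with $\epsilon>0$, and $\psi_{i}=0$ for $i\geq2$. Let $\mathcal{I}=\{i\in G_{n};\,i\neq0,\ w(i)\neq0\}$. By (C1), $1\in\mathcal{I}$, and each $i\notin\mathcal{I}$ is divisible by $p$, so that $w(i-1)=w_{0}$. We take $\varphi_{0}=0$, $\varphi_{i}=\pi_{i}/w(i)$ for $i\in\mathcal{I}$, and $\varphi_{i}=\pi_{i}/w_{0}$ for the remaining $i$. If no register is broken, then
\[
I=\sum_{i\in\mathcal{I}}\zeta_{i}\zeta_{0}+\epsilon\sum_{i\geq2}t_{i}\zeta_{i}\zeta_{1},
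\]
where $t_{i}=w(i-1)/w(i)$ for $i\in\mathcal{I}$, and $t_{i}=1$ otherwise.

Let $F$ be the sum of $I$, of the functions given by Lemma \ref{L2}(i), and of an affine function, bounded independently of $L$, which completes the squares by Lemma \ref{L2}(ii). If no register is broken, then
\[
F=-\frac{1}{2}\sum_{i\in\mathcal{I}}(\zeta_{i}-\zeta_{0})^{2}-\frac{\epsilon}{2}\sum_{i\geq2}t_{i}(\zeta_{i}-\zeta_{1})^{2}.
\]
A coefficient $t_{i}$ can be nonpositive only if $i\in\mathcal{I}$, and $(\zeta_{i}-\zeta_{1})^{2}\leq2(\zeta_{i}-\zeta_{0})^{2}+2(\zeta_{1}-\zeta_{0})^{2}$. So we can fix $\epsilon$ small enough that this expression is negative unless all the labels agree, in which case it is zero.

Finally, suppose that some register is broken, and let $i$ be the largest index of such a register. Then $V_{i},H_{i}=O(L_{i})$, and $V_{i^{\prime}},H_{i^{\prime}}=O(L_{i}/L)$ for every $i^{\prime}\neq i$, with constants independent of $L$. For large $L$ the masses in register $i$ are at least $L_{i}/2$, and hence
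\[
F\leq-\tfrac{1}{8}\min\{|w_{r}|,w_{r^{\prime}}\}L_{i}^{2}+O(L_{i}^{2}/L)<0.\qedhere
\]
\end{proof}

\begin{theorem}
\label{T2}Let $w$ be a radial kernel with $w_{0}<0$, $\overline{w}_{1}<0$ and $\sup_{r}w_{r}=+\infty$. If (C3) holds, then $(w,\boldsymbol{\beta})$ is exactly universal. This applies to
\[
w(x)=|x|_{p}^{-s}-\lambda,\qquad0<s<1,\quad\lambda>\frac{p-1}{p^{1-s}-1}.
\]
\end{theorem}

\begin{proof}
Since $w$ is integrable, $p^{-r}w_{r}\rightarrow0$. So we can fix $r\geq n$ with
\begin{equation}
p^{r}\int_{p\Zp\smallsetminus p^{r}\Zp}w\,dx+w_{r}<0.\label{neg}
\end{equation}
We introduce an additional \textit{central} register, whose label is its state $k$. For each $z\in G_{r}$, it has a visible string of sign $+1$ at $z+p^{r}$ if $z\equiv0\bmod p$, and a hidden string of sign $-1$ at $z+p^{r}$ if $z\equiv1\bmod p$. All its masses equal $L$. It is a register because $w_{0}<0$.

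Let $i\in G_{n}$ and $x\in i+p^{r+1}\Zp$. The sum of $w(x-z_{e})$ over the central visible strings is the number (\ref{neg}) if $p\mid i$, and is $p^{r-1}w_{0}$ otherwise. We write it as $-\gamma_{i}$, with $\gamma_{i}>0$. In the same way, the sum over the central hidden strings is $-\gamma_{i}^{\prime}$, with $\gamma_{i}^{\prime}>0$.

Take $r^{\prime}>r$ with $w_{r^{\prime}}\geq L^{2}$. Register $i$ has a visible string at $i$ and a hidden string at $i+p^{r^{\prime}}$, both of sign $+1$. We choose their masses $\mu_{i,j},\mu_{i,j}^{\prime}>0$, independently of $L$, so that
\[
\gamma_{i}^{\prime}\mu_{i,j}-\gamma_{i}\mu_{i,j}^{\prime}=\pi_{i}(j)-\pi_{i}(j-1).
\]
Suppose that no register is broken. Then the charges of the central register and of register $i$ have interaction $Lk(\zeta_{i}-\pi_{i}(0))$. The interaction among the registers $i\in G_{n}$ is a function $S(\zeta_{0},\ldots,\zeta_{p^{n}-1})$ independent of $L$. By Lemma \ref{L2}, adding an affine function of size $O(L)$ gives
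\[
F=-\frac{L}{2}\sum_{i}(\zeta_{i}-k)^{2}+S(\zeta_{0},\ldots,\zeta_{p^{n}-1})-S(k,\ldots,k).
\]
For large $L$ this is negative unless all the labels agree, in which case it is zero. A broken register contributes at most a negative constant times $L^{2}$, while the interactions between different registers are always $O(L)$. So we have a code for large $L$, and Lemma \ref{L1} applies. For the example, the average of $|x|_{p}^{-s}$ on $p\Zp$ is $(p-1)/(p^{1-s}-1)>1$.
\end{proof}

\section{\label{S5}The other bounded kernels are not universal approximators}

In this section $w$ is bounded. After rescaling the temperature and the biases, we assume that $|w|\leq1$. We put $m=p^{n-1}$. For $i\in G_{n-1}$ we set $i^{\ast}=i+p^{n-1}\in G_{n}$ and $B_{i}=i+p^{n-1}\Zp$, so that $i,i^{\ast}\in B_{i}$. Let $\xi\in\{0,1\}^{G_{n}}$ be the indicator of $G_{n-1}$, and let
\[
\boldsymbol{Q}_{n}=\tfrac{1}{2}\left(\delta_{\xi}+\delta_{\boldsymbol{1}-\xi}\right).
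\]

\subsection{Two replicas}

A \textit{diluted system} is given by $l\geq n$, $\kappa>0$, and sets $G_{n}\subset X\subset G_{l}$, $Y\subset G_{l}$. It has spins $s\in\{\pm1\}^{X}$, $t\in\{\pm1\}^{Y}$, with law
\[
\mathbb{P}(s,t)\propto\exp\Big(\kappa\sum_{x\in X}s_{x}f(x)\Big),\qquad f(x)=\sum_{y\in Y}w_{x,y}^{l}t_{y}.
\]
Given $\epsilon,\Lambda>0$, we say that $i\in G_{n-1}$ is \textit{split} if $f(i)f(i^{\ast})<0$ and $\kappa|f(i)|\geq\Lambda$. We denote by $\mathcal{G}$ the event that at most $\epsilon m$ indices are not split. It depends only on $t$.

\begin{lemma}
\label{L3}For any $\boldsymbol{P}=\boldsymbol{P}_{l,n}(\cdot\,;\beta,a,b)$,
\[
2\boldsymbol{P}(\xi)\boldsymbol{P}(\boldsymbol{1}-\xi)\leq\max_{X,Y}\mathbb{P}(\mathcal{G})+\left(\frac{1+\tanh\Lambda}{2}\right)^{\epsilon m},
\]
where the maximum is over the diluted systems of level $l$ with $\kappa=\beta p^{-2l}/2$.
\end{lemma}

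\begin{proof}
We use duplicate variables, see, e.g., \cite{Leb}. Take two independent samples $(\boldsymbol{v},\boldsymbol{h})$, $(\boldsymbol{v}^{\prime},\boldsymbol{h}^{\prime})$, and condition on $\boldsymbol{v}+\boldsymbol{v}^{\prime}$ and $\boldsymbol{h}+\boldsymbol{h}^{\prime}$. This fixes the sets $X$, $Y$ on which the samples differ. Put $s=\boldsymbol{v}-\boldsymbol{v}^{\prime}$ and $t=\boldsymbol{h}-\boldsymbol{h}^{\prime}$. Since
\[
v_{x}h_{y}+v_{x}^{\prime}h_{y}^{\prime}=\tfrac{1}{2}(v_{x}+v_{x}^{\prime})(h_{y}+h_{y}^{\prime})+\tfrac{1}{2}s_{x}t_{y},
\]
the conditional law of $(s,t)$ is $\mathbb{P}$. If the two observed vectors are $\xi$ and $\boldsymbol{1}-\xi$ in some order, then $G_{n}\subset X$ and $s_{i}\neq s_{i^{\ast}}$ for all $i\in G_{n-1}$. Given $t$, the events $s_{i}\neq s_{i^{\ast}}$ are independent, with probabilities $\frac{1}{2}\left(1-\tanh(\kappa f(i))\tanh(\kappa f(i^{\ast}))\right)$. This number is at most $\frac{1}{2}(1+\tanh\Lambda)$ if $i$ is not split.
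\end{proof}

\subsection{Alternating fields are small on large scales}

In this subsection and the next one we assume the following.
\begin{itemize}
\item[(H)] $w_{0}\neq0$, there is $R\geq1$ such that $w_{r}\geq0$ for $r\geq R$, and the sequence $(w_{r})$ is not eventually constant.
\end{itemize}
Then $\overline{w}_{R}>0$. We call the $d=p^{R}$ balls of level $R$ \textit{cells}. The couplings inside a cell are nonnegative. Two distinct cells $C,C^{\prime}$ are \textit{neighbors} if $w_{C,C^{\prime}}\neq0$. Every cell has a neighbor, because $w_{0}\neq0$. Let $c\in(0,1]$ be the minimum of $\overline{w}_{R}$ and of the nonzero $|w_{r}|$ with $r<R$. We set
\[
\eta=\frac{c^{2}}{10d},\qquad\delta=\eta^{d}.
\]

Consider a diluted system with $n>R$. For a ball $D$ of level at most $n-1$, put
\[
M_{D}=\sum_{x\in X\cap D}s_{x},\qquad N_{D}=\sum_{y\in Y\cap D}t_{y},\qquad f_{D}(x)=\sum_{y\in Y\cap D}w_{x,y}^{l}t_{y}.
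\]
By ultrametricity, $f(x)=\alpha_{D}+f_{D}(x)$ for $x\in X\cap D$, where the \textit{exterior field} $\alpha_{D}$ does not depend on $x$. We measure the size of $t$ by the quantities
\begin{gather*}
\rho(D)=\sum_{B_{i}\subset D}\max\left\{|N_{B_{i}}|,|f_{B_{i}}(i)|,|f_{B_{i}}(i^{\ast})|\right\},\\
U_{C}=\max\Big\{\rho(C),\ \frac{1}{\#(X\cap C)}\sum_{x\in X\cap C}|f_{C}(x)|\Big\},\qquad U=\max_{C}U_{C},
\end{gather*}
where $C$ denotes a cell.

\begin{lemma}
\label{L4}Assume (H). There are $\epsilon>0$ and $n_{0}>R$, depending only on $p$ and $w$, such that for all $n\geq n_{0}$ and $\Lambda>0$ the following hold on $\mathcal{G}$:
\begin{itemize}
\item[(i)] $\kappa U\geq\Lambda m/(4d)$;
\item[(ii)] $\sum_{x\in X\cap C}|f(x)|\leq2\,\#(X\cap C)\,U_{C}$ for every cell $C$;
\item[(iii)] $|\alpha_{C}+\overline{w}_{R}N_{C}|\leq\delta U$ for every cell $C$;
\item[(iv)] for some $k$ with $R\leq k<n_{0}$, which may depend on $t$, we have $|\alpha_{D}|\leq\delta U$ for every ball $D$ of level $k$.
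\end{itemize}
\end{lemma}

\begin{proof}
There are infinitely many $k$ with $\overline{w}_{k}\neq w_{k-1}$. Otherwise, (\ref{avg}) would give $w_{k-2}=\overline{w}_{k-1}=w_{k-1}$ for all large $k$. Fix a set $\mathcal{K}$ of $J$ such levels $k\geq R$, where $J^{-1/2}\leq\delta/(2d)$. We will take $\epsilon<1/d$ small in terms of these data, and then $n_{0}>\max\mathcal{K}$ with $p^{n_{0}-1}\geq2/\epsilon$.

Put $\Sigma=\rho(\Zp)\leq dU$. By ultrametricity and $|w|\leq1$, we have $|N_{D}|\leq\rho(D)$ and $|\alpha_{B_{i}}|\leq\Sigma$, and also $|f_{D}(i)|,|f_{D}(i^{\ast})|\leq\rho(D)$ if $B_{i}\subset D$. For a split $i\in D$, the numbers $\alpha_{D}+f_{D}(i)$ and $\alpha_{D}+f_{D}(i^{\ast})$ have opposite signs. Hence
\begin{equation}
|\alpha_{D}|\leq\rho(D)\quad\text{if }D\text{ contains a split index.}\label{split}
\end{equation}
With $D=B_{i}$ this gives $\Lambda\leq\kappa|f(i)|\leq2\kappa\rho(B_{i})$ for each split $i$. There are at least $m/2$ such indices, and (i) follows. Each cell contains $m/d>\epsilon m$ indices, so (\ref{split}) applies to it, and (ii) follows.

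Let $D$ have level $j\leq n-1$. The mean of $\alpha_{B_{i}}$ over the $mp^{-j}$ balls $B_{i}\subset D$ equals
\[
\alpha_{D}+\omega N_{D},\qquad\text{where}\quad\omega=p^{j}\int_{p^{j}\Zp\smallsetminus p^{n-1}\Zp}w\,dx,\quad|\omega-\overline{w}_{j}|\leq\frac{p^{j}}{m}.
\]
By (\ref{split}), $\sum_{i}|\alpha_{B_{i}}|\leq\Sigma+\epsilon m\Sigma$. Therefore
\begin{equation}
|\alpha_{D}+\overline{w}_{j}N_{D}|\leq p^{j}\left(\epsilon+2/m\right)\Sigma\leq2\epsilon p^{j}\Sigma.\label{mean}
\end{equation}
Taking $j=R$ and $\epsilon$ small gives (iii).

Let $D,D^{\prime}$ be distinct siblings of level $k\in\mathcal{K}$. Then $\alpha_{D}-\alpha_{D^{\prime}}=w_{k-1}(N_{D^{\prime}}-N_{D})$, and (\ref{mean}) gives
\begin{equation}
|\overline{w}_{k}-w_{k-1}|\,|N_{D}-N_{D^{\prime}}|\leq4\epsilon p^{k}\Sigma.\label{sib}
\end{equation}
Let $e_{j}$ be the sum of $\rho(D)^{2}$ over the balls of level $j$. This sequence is nonincreasing and $e_{0}=\Sigma^{2}$, so some $k\in\mathcal{K}$ satisfies $e_{k-1}-e_{k}\leq\Sigma^{2}/J$. At this level, $\rho(D)\rho(D^{\prime})\leq\Sigma^{2}/J$ for all distinct siblings, and thus $\min\{|N_{D}|,|N_{D^{\prime}}|\}\leq J^{-1/2}\Sigma$. By (\ref{sib}) and (\ref{mean}), every ball $D$ of level $k$ satisfies
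\[
|\alpha_{D}|\leq\left(J^{-1/2}+\frac{4\epsilon p^{k}}{|\overline{w}_{k}-w_{k-1}|}+2\epsilon p^{k}\right)\Sigma.
\]
For small $\epsilon$ the factor in parentheses is at most $\delta/d$ for all $k\in\mathcal{K}$. This proves (iv).
\end{proof}

\subsection{Alternating fields are unlikely}

We use the comparison behind Griffiths' first inequality \cite{Gr}. For spins $\sigma_{i}=\pm1$, if $|J_{ij}^{\prime}|\leq J_{ij}$ and $|g_{i}^{\prime}|\leq g_{i}$, then
\begin{equation}
\sum_{\sigma}e^{\sum J_{ij}^{\prime}\sigma_{i}\sigma_{j}+\sum g_{i}^{\prime}\sigma_{i}}\leq\sum_{\sigma}e^{\sum J_{ij}\sigma_{i}\sigma_{j}+\sum g_{i}\sigma_{i}}.\label{G}
\end{equation}
This follows by expanding the exponentials, since the sum over $\sigma$ of any monomial is nonnegative.

A linear form in the spins is \textit{admissible} if its coefficients lie in $[-1,1]$. Since the $B_{i}$ are disjoint, $\rho(C)$ is the maximum of at most $6^{m}$ admissible forms. Each $\pm f_{C}(x)$ is also admissible. Applying Jensen's inequality to the average in the definition of $U_{C}$, we get
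\begin{equation}
e^{\lambda U_{C}}\leq\sum_{\ell}\omega_{\ell}\,e^{\lambda\ell(t)}\quad\text{for all }\lambda\geq0,\qquad\sum_{\ell}\omega_{\ell}\leq6^{m}+2\leq8^{m}.\label{forms}
\end{equation}
Here the $\ell$ are admissible forms in the hidden spins of $C$. Neither these forms nor the weights $\omega_{\ell}>0$ depend on $\lambda$ or $t$.

\begin{lemma}
\label{L5}Assume (H). Take $\epsilon,n_{0}$ as in Lemma \ref{L4}, and $\Lambda=48d/(c\delta)$. Then every diluted system with $n\geq n_{0}$ satisfies $\mathbb{P}(\mathcal{G})\leq n_{0}2^{d}d^{2}e^{-m}$.
\end{lemma}

\begin{proof}
Let $t\in\mathcal{G}$. At most $d-1$ of the $U_{C}$ are smaller than $U$. So one of the intervals $[\eta^{j+1}U,\eta^{j}U)$, $0\leq j<d$, contains no $U_{C}$. Take the first such $j$ and put $S=\eta^{j}U$. Each cell is either \textit{heavy}, meaning $U_{C}\geq S$, or \textit{light}, meaning $U_{C}<\eta S$. By the choice of $\delta$ and $\Lambda$, and by Lemma \ref{L4}(i),
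\begin{equation}
\delta U\leq\eta S,\qquad c\kappa S/2\geq6m.\label{S}
\end{equation}
We divide $\mathcal{G}$ into at most $n_{0}2^{d}$ events, according to the nonempty set $\mathcal{H}$ of heavy cells and to the first level $k$ satisfying Lemma \ref{L4}(iv). Fix one of these events $\mathcal{G}^{\prime}$, and thus $\mathcal{H}$ and $k$. It suffices to show that $\mathbb{P}(\mathcal{G}^{\prime})\leq d^{2}e^{-m}$.

\smallskip\noindent\textit{Case 1: some $C\in\mathcal{H}$ has no neighbor in $\mathcal{H}$.} On $\mathcal{G}^{\prime}$ we have $|\alpha_{C}|\leq(d-1)\eta S$. So Lemma \ref{L4}(iii) and (\ref{S}) give $|N_{C}|\leq d\eta S/c$.

Let $X^{\prime}$ be the set of points of $X$ lying in the neighbors of $C$, and let $q=\#X^{\prime}\geq1$. We condition on the hidden spins outside $C$, and we sum over the visible spins outside $C$. The spins in $C$ then have weight $e^{I_{0}}\Phi$, where
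\[
I_{0}=\kappa\sum_{x\in X\cap C}s_{x}\left(\alpha_{C}+f_{C}(x)\right),\qquad\Phi=\prod_{x\in X^{\prime}}\cosh(\kappa f(x)).
\]
For $x\in X^{\prime}$ we can write $f(x)=c_{x}N_{C}+g(x)$, with $c\leq|c_{x}|\leq1$. The numbers $\alpha_{C}$, $g(x)$ and $T=q^{-1}\sum_{x\in X^{\prime}}|g(x)|$ are fixed by the conditioning. In every configuration,
\begin{equation}
\Phi\geq2^{-q}e^{\kappa q(c|N_{C}|-T)}.\label{low}
\end{equation}
On $\mathcal{G}^{\prime}$, Lemma \ref{L4}(ii) gives $\sum_{x\in X^{\prime}}|f(x)|\leq2q\eta S$, and so $T\leq(2+d/c)\eta S$. Since $(4+d/c)\eta\leq c/2$, it follows from (\ref{S}) that
\[
\Phi\leq e^{2\kappa q\eta S}\leq e^{\kappa q(cS/2-T)}\leq e^{-6mq}e^{\kappa q(cU_{C}-T)}\quad\text{on }\mathcal{G}^{\prime}.
\]

Choose $\varepsilon=\pm1$ with $\varepsilon\alpha_{C}\geq0$. After multiplying all spins in $C$ by $\varepsilon$, the couplings and fields of $I_{0}$ are nonnegative. Applying (\ref{forms}) and (\ref{G}), and then (\ref{low}), we obtain
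\[
\sum_{\mathcal{G}^{\prime}}e^{I_{0}}\Phi\leq e^{-6mq}8^{m}\sum e^{I_{0}+\kappa q(c\varepsilon N_{C}-T)}\leq e^{-6mq}8^{m}2^{q}\sum e^{I_{0}}\Phi,
\]
where the last two sums run over all configurations in $C$. So the conditional probability of $\mathcal{G}^{\prime}$ is at most $(16e^{-6})^{mq}\leq e^{-m}$.

\smallskip\noindent\textit{Case 2: every cell in $\mathcal{H}$ has a neighbor in $\mathcal{H}$.} Let $\mathcal{N}\supset\mathcal{H}$ be the set of cells having a neighbor in $\mathcal{H}$. We condition on the hidden spins of the cells not in $\mathcal{H}$. The visible spins of the cells not in $\mathcal{N}$ then interact only with fixed spins, so they can be discarded. The remaining spins, which we call free, have weight $e^{I_{0}+I}$, where
\[
I_{0}=\kappa\sum_{D}\sum_{x\in X\cap D}s_{x}f_{D}(x),\qquad I=\kappa\sum_{D}\alpha_{D}M_{D}+\kappa\sum_{C\in\mathcal{N}\smallsetminus\mathcal{H}}\ \sum_{x\in X\cap C}s_{x}f(x).
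\]
Here $D$ runs over the balls of level $k$ contained in the cells of $\mathcal{H}$. Let $Z=\sum e^{I_{0}+I}$, the sum being over the free spins.

We claim that, for any neighbors $C\in\mathcal{N}$ and $C^{\prime}\in\mathcal{H}$,
\begin{equation}
\sum e^{I_{0}+c\kappa M_{C}N_{C^{\prime}}}\leq Z.\label{pair}
\end{equation}
Multiply the free spins of each cell $C^{\prime\prime}$ by a sign $\varepsilon_{C^{\prime\prime}}$. This does not change $Z$. Take the signs uniform and independent, except that $\varepsilon_{C^{\prime}}=\operatorname{sgn}(w_{C,C^{\prime}})\varepsilon_{C}$. By Jensen's inequality, averaging the exponent over the signs does not increase the sum. The averaged exponent contains only the couplings between free spins of the same cell, and those between free spins of $C$ and of $C^{\prime}$, which become $\kappa|w_{C,C^{\prime}}|\geq c\kappa$. These couplings are nonnegative and dominate those on the left side of (\ref{pair}). So the claim follows from (\ref{G}).

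Now put
\[
V_{C}=\max\Big\{1,\sum_{D\subset C}|M_{D}|\Big\}\ \text{ for }C\in\mathcal{H},\qquad V_{C}=\#(X\cap C)\ \text{ for }C\in\mathcal{N}\smallsetminus\mathcal{H}.
\]
Since $|s_{x}|=1$, $V_{C}$ is the maximum of $A_{C}$ admissible forms in the visible spins of $C$, where $A_{C}\leq2^{m}+2$ in the first case and $A_{C}=2^{V_{C}}$ in the second. In both cases $A_{C}e^{-6mV_{C}}\leq(8e^{-6})^{m}$.

Given a configuration in $\mathcal{G}^{\prime}$, let $C\in\mathcal{N}$ maximize $V_{C}$, and let $C^{\prime}$ be a heavy neighbor of $C$. By Lemma \ref{L4}(ii), (iv), by (\ref{S}), and since $2d\eta\leq c/2$,
\[
I\leq2d\eta\kappa SV_{C}\leq c\kappa V_{C}U_{C^{\prime}}-6mV_{C}.
\]
Apply (\ref{forms}) to $C^{\prime}$ with $\lambda=c\kappa V_{C}$, and use that $V_{C}$ equals one of its $A_{C}$ forms $\ell(s)$. We obtain, on $\mathcal{G}^{\prime}$,
\[
e^{I}\leq(8e^{-6})^{m}\sum_{C,C^{\prime}}\frac{1}{A_{C}}\sum_{\ell}\sum_{\ell^{\prime}}\omega_{\ell^{\prime}}\,e^{c\kappa\ell(s)\ell^{\prime}(t)},
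\]
where the first sum is over all neighbors $C\in\mathcal{N}$, $C^{\prime}\in\mathcal{H}$. By (\ref{G}) and (\ref{pair}), $\sum e^{I_{0}+c\kappa\ell(s)\ell^{\prime}(t)}\leq Z$ for each term. So the conditional probability of $\mathcal{G}^{\prime}$ is at most $d^{2}(64e^{-6})^{m}\leq d^{2}e^{-m}$.
\end{proof}

\subsection{The classification}

\begin{theorem}
\label{T3}Let $w$ be a bounded radial kernel. If (C1), (C2) and (C3) hold, then $(w,\boldsymbol{\beta})$ is exactly universal. Otherwise there is $\gamma>0$ such that
\[
\gamma p^{n}\leq\mathcal{E}_{n}\leq p^{n}\ln2\quad\text{for all sufficiently large }n.
\]
If (C1) or (C2) fails, then $\gamma$, the threshold for $n$, and the targets giving the lower bound can be chosen independently of $\boldsymbol{\beta}$.
\end{theorem}

\begin{proof}
The first assertion is Theorem \ref{T1}. Suppose that $w_{0}=0$. Then the units in different balls of level $1$ are independent. Let $\boldsymbol{Q}$ be uniform on the vectors $u$ such that $u_{i+1}=u_{i}$ whenever $p\mid i$. For every marginal $\boldsymbol{P}$, the divergence $KL(\boldsymbol{Q}\mid\boldsymbol{P})$ is at least the mutual information of $[u_{i}]_{p\mid i}$ and $[u_{i+1}]_{p\mid i}$ under $\boldsymbol{Q}$, which is $p^{n-1}\ln2$.

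In the remaining cases we use the target $\boldsymbol{Q}_{n}$, for which
\[
KL(\boldsymbol{Q}_{n}\mid\boldsymbol{P})=-\tfrac{1}{2}\ln\left(4\boldsymbol{P}(\xi)\boldsymbol{P}(\boldsymbol{1}-\xi)\right).
\]
By Lemma \ref{L3}, it suffices to find fixed $\epsilon,\Lambda$ such that $\mathbb{P}(\mathcal{G})=O(e^{-m})$, uniformly over the diluted systems which occur there.

If (C3) fails, then $\kappa|f(x)|\leq\beta_{l}p^{-l}/2$ is bounded. For a larger $\Lambda$ no index is split, so $\mathcal{G}$ is empty when $\epsilon=1/2$.

Suppose finally that (C1) holds and (C2) fails. The substitution $\boldsymbol{h}\mapsto\boldsymbol{1}-\boldsymbol{h}$ replaces $w$ by $-w$ and changes the biases. So we may assume that $w_{r}\geq0$ for all large $r$. If $(w_{r})$ is eventually constant, then $f(i)=f(i^{\ast})$ for large $n$, and again no index is split. Otherwise (H) holds, and Lemma \ref{L5} applies.
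\end{proof}

\section{\label{S6}Discussion}

\subsection{Comparison with earlier work}

The closest results are the universal approximation theorems for $p$-adic DBNs in \cite{Z1}, see also \cite{Z2}, and for ordinary RBMs in \cite{LB}, see also the review \cite{Mo}. All of them train the weights. Theorem \ref{T1} needs no trained weight and gives exact representation. It applies, for example, to the single matrix with off-diagonal entries $(-1)^{ord_{p}(i-j)}$, at any fixed temperature. In \cite{ZHZ} it is argued that universality should depend on the structure of the network. Theorem \ref{T3} identifies the relevant structure for bounded radial kernels.

Williams et al. \cite{Wi} proved that feedforward and recurrent networks with random weights and trained biases are universal. As in their work, we use biases to switch units off. Their proof then finds an approximate copy of a prescribed network among the random weights, whereas a Parisi matrix of size $p^{l}$ has at most $l+1$ different entries. Smirnov \cite{Sm} used Brouwer's theorem to pass from approximation to exact representation in sigmoid belief networks with trained weights. The last step of Lemma \ref{L1} is of the same kind, and it uses Nash's map \cite{Na}.

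Universal spin models were characterized in \cite{DC}, \cite{RED}, and related to universal approximation in \cite{RD}. The standard examples in those works have adjustable couplings. For a ferromagnetic RBM, the failure of universality is classical, because log-supermodularity passes to marginals \cite{KR}. This covers kernels of one sign, but it gives no information on frustrated systems. When interactions can be placed at will, adding any function which is not log-supermodular to the log-supermodular ones yields all nonnegative functions \cite{Bu}. The obstruction of Section \ref{S5} is different: it persists under arbitrary frustration on any finite number of scales.

\subsection{Open problems}

Our classification does not cover all unbounded kernels. For $0<s<1$, the kernel $|x|_{p}^{-s}-\lambda$ is ferromagnetic if $\lambda\leq1$, and it is universal for large $\lambda$ by Theorem \ref{T2}.

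\begin{problem}
Assuming (C3), determine all the $\lambda$ for which $|x|_{p}^{-s}-\lambda$ is universal.
\end{problem}

We have not tried to minimize the number of levels. A network whose marginals fill an open subset of the simplex must satisfy $2p^{l}\geq2^{p^{n}}-1$.

\begin{problem}
Determine how close a fixed radial kernel can come to this bound.
\end{problem}

The exact cancellation of the charges in Theorem \ref{T1} uses that $w$ is radial.

\begin{problem}
Characterize the universal continuous kernels $w(x-y)$ which are not radial.
\end{problem}

\section{Conclusions}

A single $p$-adic SFT with ultrametric couplings can represent every strictly positive distribution of finitely many bits, with its currents as the only trainable parameters. For a bounded kernel with $w(1)\neq0$, and at sufficiently low temperatures, this happens exactly when the kernel changes sign on infinitely many scales. The magnitudes of the couplings play no role. If there are only finitely many sign changes, then an explicit target supported on two points forces an error proportional to the number of bits, however many levels the network has.

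\end{document}
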